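# Seesaw LoRA: Turning Parameter Invariance into Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) stores a weight update as a product $AB$, so its factors can be changed between optimizer steps without changing the model. Balanced LoRA uses this freedom to select the best-conditioned factors. We ask how fast gradient descent can become when the same freedom is used in the best possible way, and we answer this question for the one-layer linear model. With a relative spectral gap $\varepsilon$, balancing needs of order $\sigma_1/(\varepsilon\sigma_r)$ steps per digit of accuracy, and no smooth projection does better. We introduce Seesaw, a rule that unbalances the factors in alternating directions and needs only $O(1/\sqrt\varepsilon)$ steps per digit. The optimizer remains plain gradient descent with a constant step size. The guarantee is global from the standard LoRA initialization, and the loss never increases. A matching lower bound shows that no rule is faster in the worst case.

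## 1 Introduction

Large pretrained models are commonly specialized with LoRA (Hu et al., 2022), which freezes a weight matrix and learns a correction $AB$, with $A\in\mathbb R^{a\times r}$ and $B\in\mathbb R^{r\times b}$. For any invertible $R$, the pair $(AR,R^{-1}B)$ defines the same model as $(A,B)$. We call this substitution a *refactoring*. It is cheap and leaves the loss unchanged, but it changes the effect of the next gradient step.

Castin et al. (2026) study how the conditioning of the loss varies among equivalent minimizers, and single out the balanced ones, for which $A^\top A=BB^\top$. Their method, BaLoRA, balances the factors after each step. On the loss $\frac12\|Z-AB\|_F^2$, its asymptotic rate under gradient descent is set by the condition number $2\sigma_1/(\sigma_r-\sigma_{r+1})$, where the $\sigma_i$ are the singular values of $Z$.

A condition number describes factors that settle at one minimizer. However, only the product has to converge, and the factors are free to keep moving. This leads to our question: **how fast can gradient descent be made by refactoring alone?**

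It turns out to be as fast as the Lanczos method. The reason is that the Gram matrix of one factor determines how much of the other factor survives a gradient step. With a suitable Gram matrix, the surviving part is exactly a momentum term. The difficulty is that a Gram matrix must be positive definite, and the required one has no obvious reason to be so. Our contributions are as follows.

- We show that no smooth projection improves on the local rate of BaLoRA, and that no rule of any kind improves on the Chebyshev rate. (Section 2)
- We introduce **Seesaw**, a refactoring rule with the same order of cost as BaLoRA and one scalar of memory. (Section 3.1)
- We prove that Seesaw is a descent method that attains the optimal rate globally. Without a spectral gap, it reaches relative excess loss $O(1/t^2)$ in $t$ steps, up to logarithms. (Section 3.2)
- For deep non-linear networks, we show that its momentum-free form removes the spectrum of the adapter from the local rate. (Section 3.3)

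### 1.1 Related Works

**Refactoring and symmetry.** RefLoRA (Zhang et al., 2025) refactors to minimize a one-step bound on the loss. Its authors note that unbalanced factors minimize this bound at small learning rates, and then adopt balanced ones. Imbalance is known to speed up gradient flow (Tarmoun et al., 2021), and symmetry teleportation moves along an orbit to increase the gradient norm (Zhao et al., 2022). To our knowledge, the best rate achievable by such moves had not been determined.

**Alternating and preconditioned methods.** Preconditioning by the Gram matrices removes the dependence on $\sigma_1/\sigma_r$ (Tanner & Wei, 2016; Tong et al., 2021; Olikier et al., 2023). Alternating least squares (ALS) coincides with subspace iteration and needs $O(1/\varepsilon)$ steps per digit (Oseledets et al., 2018). The closest result to ours is due to Oseledets et al. (2021, Theorem 2.7). It implies that optimally overrelaxed ALS has the Chebyshev rate asymptotically, when started close enough to the solution. As the step size tends to zero, Seesaw becomes ALS with a matrix-valued relaxation parameter. Our guarantee is global and non-asymptotic, and it holds for simultaneous gradient steps of explicit size.

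**Polynomial acceleration.** The order $1/\sqrt\varepsilon$ is classical for block Krylov methods (Musco & Musco, 2015) and for the power method with momentum (Xu et al., 2018). We match these dedicated solvers and do not claim to outperform them. Chebyshev filtering with a cutoff taken from Ritz values goes back to Rutishauser (1970). Aguié et al. (2026) analyze the momentum recurrence under perturbations, and we use the same graph coordinates. Our lower bound adapts the usual Chebyshev-node argument for Krylov methods (see Bakshi & Narayanan, 2023). What is new here is that refactoring can realize the recurrence along an entire trajectory while decreasing the loss.

## 2 Refactoring Has Two Speed Limits

Until Section 3.3, we consider the one-layer linear loss
$$f(A,B)=\tfrac12\|Z-AB\|_F^2,\qquad r<\min(a,b),\quad \sigma_r>0 .$$
A *refactoring rule* chooses the invertible matrices $R_t$ in the iteration
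$$(\bar A_t,\bar B_t)=(A_tR_t,\;R_t^{-1}B_t),\qquad (A_{t+1},B_{t+1})=(\bar A_t,\bar B_t)-\gamma\nabla f(\bar A_t,\bar B_t).\tag{1}$$
The *standard initialization* is $A_0=0$, with i.i.d. centered Gaussian entries in $B_0$.

We write $\|\cdot\|$ for the Euclidean and spectral norms. Fix singular vectors $u_i,v_i$ of $Z$, let $Z_r$ be its truncated SVD, and set $N=\|Z_r\|_F$. Progress is measured by the relative excess loss
$$\mathcal E(X)=\frac{\|Z-X\|_F^2-\|Z-Z_r\|_F^2}{N^2},\qquad \mathcal E_t=\mathcal E(A_tB_t),$$
so that $\mathcal E_0=1$ when $A_0=0$. For $\varepsilon\in(0,1]$, we say that $Z$ *has gap $\varepsilon$* if $\sigma_r\ge e^{\varepsilon}\sigma_{r+1}$. The associated *Chebyshev rate* is
$$q=e^{\varepsilon}-\sqrt{e^{2\varepsilon}-1},\qquad\text{which satisfies}\qquad e^{-2\sqrt\varepsilon}\le q\le e^{-\sqrt{2\varepsilon}} .$$

### 2.1 The Case of Projections

We call a rule a *projection* if the new factors depend only on the product, as in BaLoRA. Iteration (1) then induces a map on rank-$r$ matrices.

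**Proposition 2.1.** *Assume $\sigma_r>\sigma_{r+1}$ and let $\kappa=2\sigma_1/(\sigma_r-\sigma_{r+1})$. For every projection that is $C^1$ near $Z_r$ and every $\gamma>0$, the differential of the induced map at $Z_r$ has spectral radius at least $(\kappa-1)/(\kappa+1)$.*

The proof is in Appendix A.1. Balanced factors attain this bound, by Proposition 2.6 of Castin et al. (2026). BaLoRA is therefore locally optimal among smooth projections.

### 2.2 The General Case

We now allow arbitrary $R_t$ and arbitrary varying step sizes, both chosen with full knowledge of $Z$.

**Proposition 2.2.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1]$, $t\ge1$, $\Gamma\ge1$, and assume $\min(a,b)\ge C\,\Gamma\, t\,(r+\log t)$. There is a target with $\sigma_1=\sigma_r=e^\varepsilon\sigma_{r+1}$ such that, with probability at least $0.99$ over the standard initialization, every choice of refactorings and step sizes gives*
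$$\mathcal E_t\ge\frac\varepsilon4\min\left(1,\ \Gamma q^{2t}\right).$$

The proof is in Appendix A.2. Counted in steps per digit, the two limits differ by a factor of order $\sigma_1/(\sigma_r\sqrt\varepsilon)$. We next show that the second one is attained.

## 3 Seesaw: Refactoring as Momentum

### 3.1 Shifted Whitening and the Seesaw Map

At each step, Seesaw makes one factor large and the other small, and at the next step it exchanges their roles. The large factor is whitened with a *shifted* Gram matrix.

> **Algorithm 1: Seesaw refactoring at step $t$**
>
> **Require:** $(A,B)$, step size $\gamma$, margin $\varepsilon$, even cycle length $m$.
>
> 1. Let $(F,F')=(B^\top,A)$ if $t$ is even, and $(F,F')=(A,B^\top)$ if $t$ is odd.
> 2. Compute $M_t=F^\top F/\gamma$.
> 3. If $t\equiv0 \pmod m$, set $\beta_t=0$.
> 4. If $t\equiv1\pmod m$, store $\rho=e^{-\varepsilon}\lambda_{\min}(M_t)^{1/2}$ and set $\beta_t=\rho^2/2$.
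> 5. For all other $t$, set $\beta_t=\rho^2/4$.
> 6. Compute $S_t=(M_t-\beta_tI)^{1/2}$.
> 7. **Return** the pair in which $F$ is replaced by $F(\gamma S_t)^{-1}$ and $F'$ by $F'(\gamma S_t)$.

> **Definition.** *Seesaw-GD* is iteration (1) with the refactoring of Algorithm 1.

The map preserves $AB$, costs $O((a+b)r^2)$ operations, and reads neither the target nor the gradients.

Write the refactored $F$ and $F'$ as $Y_t/\sqrt\gamma$ and $\sqrt\gamma\,W_t$. Let $\tilde Z_t=Z$ for even $t$ and $\tilde Z_t=Z^\top$ for odd $t$, and let $E_t=\tilde Z_t-W_tY_t^\top$ be the residual. The gradient step and the following refactoring read
$$\begin{aligned}W_t^+&=W_t+E_tY_t, & Y_t^+&=Y_t+\gamma^2E_t^\top W_t,\\ Y_{t+1}&=W_t^+S_{t+1}^{-1}, & W_{t+1}&=Y_t^+S_{t+1}.\end{aligned}\tag{2}$$
Here $M_{t+1}=(W_t^+)^\top W_t^+$, and by construction $Y_t^\top Y_t=I+\beta_tS_t^{-2}$. This identity has two consequences.

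**Consequence 1: the shift is a momentum coefficient.** Since $W_t^+=\tilde Z_tY_t-W_t(Y_t^\top Y_t-I)$, we obtain, for $t\ge1$,
$$Y_{t+1}S_{t+1}=W_t^+=\tilde Z_tY_t-\beta_t\,Y_{t-1}^+S_t^{-1}.\tag{3}$$
Up to the $O(\gamma^2)$ difference between $Y_{t-1}^+$ and $Y_{t-1}$, this is the block power method with momentum. The small factor serves as the momentum buffer.

**Consequence 2: the shift is constrained.** The refactoring exists only if $M_t\succ\beta_tI$. Moreover, the update of $W_t$ multiplies the residual by $I-Y_tY_t^\top$, which is non-expansive only if $Y_t^\top Y_t\preceq2I$, that is, $M_t\succeq2\beta_tI$. The power method faces neither constraint. Its usual momentum $\sigma_{r+1}^2/4$ can violate both at a random initialization, where $M_1$ may be much smaller than $\sigma_{r+1}^2$. Lemma B.2 shows that the choice in Algorithm 1 satisfies both at all times.

### 3.2 The One-Layer Linear Case

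Let $T_m$ be the Chebyshev polynomial of the first kind. Let $\Theta\ge1$ be a finite upper bound on the tangent of the largest principal angle between the row space of $B_0$, assumed $r$-dimensional, and $\operatorname{span}(v_1,\dots,v_r)$. For the standard initialization, one can take $\Theta=O(\sqrt{rb})$ with probability $0.99$ (Edelman, 1988; Davidson & Szarek, 2001).

**Theorem 3.1.** *Let $\varepsilon\in(0,1]$, let $m\ge2/\sqrt\varepsilon$ be even, and set $K=T_m(e^\varepsilon)$. Run Seesaw-GD from $A_0=0$ with any constant step size*
$$0<\gamma\le\frac1{10\,m^3K\,\Theta N},$$
*and let $t_0=m\lceil11\log(2m\Theta)\rceil$. Then:*

1. *Every refactoring is well defined, and $\mathcal E_{t+1}\le\mathcal E_t$ for all $t$.*
2. *Without any gap assumption, $\mathcal E_t\le5\varepsilon$ for all $t>t_0$.*
3. *If $Z$ has gap $\varepsilon$, then for all integers $j\ge0$ and all $t>t_0+jm$,*
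$$\mathcal E_t\le(3/K)^{2j}\le\min\left(e^{-1},\,6q^m\right)^{2j}.$$

The proof is in Appendix B. For the smallest admissible $m$, one has $K\le\cosh8$, so the step-size condition is $\gamma\lesssim\varepsilon^{3/2}/(\Theta N)$. The number of steps depends neither on $\gamma$ nor on $\sigma_1/\sigma_r$.

**Optimality with a gap.** From the standard initialization, Seesaw-GD reaches $\mathcal E_t\le\zeta$ after
$$t=O\left(\frac1{\sqrt\varepsilon}\log\frac b{\varepsilon\zeta}\right)$$
steps. For $\zeta<\varepsilon/4$, Proposition 2.2 requires $t\ge\frac1{4\sqrt\varepsilon}\log\frac{\Gamma\varepsilon}{4\zeta}$. The two bounds agree up to a constant when $\zeta\le\varepsilon^2/16$ and the dimensions allow $\Gamma$ to be a fixed power of $b$. The base of the exponential is also sharp, since the rate per step in item 3 is at most $36^{1/m}q^2$, which tends to $q^2$ as $m$ grows.

**Optimality without a gap.** Given a budget of $t$ steps, item 2 with $\varepsilon=4/m^2$ and $m$ of order $t/\log(bt)$ gives $\mathcal E_t=O(\log^2(bt)/t^2)$. Proposition 2.2 with $\varepsilon=1/t^2$ shows that the exponent 2 cannot be improved.

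### 3.3 The Deep Non-Linear Case

Recurrence (3) is specific to the one-layer loss, but alternate whitening without a shift makes sense for any $f(A,B)=g(AB)$.

**Proposition 3.2.** *Let $g$ be $C^2$ near a rank-$r$ matrix $X^\star$, with $\nabla g(X^\star)=0$ and $0\prec\mu I\preceq\nabla^2g(X^\star)\preceq LI$. Refactor so that $\gamma L\,BB^\top=I$ at even steps and $\gamma L\,A^\top A=I$ at odd steps. For all small enough $\gamma$, the induced two-step map on products has a differential at $X^\star$ with spectral radius at most $(1+\mu/(2L))^{-1/2}$.*

The proof, in Appendix C, compares this rule with the alternating scaled gradient method (Tanner & Wei, 2016; Olikier et al., 2023). Consider an interpolating network with loss $g(X)=\frac12\|h(X)-Z\|_F^2$ and injective Jacobian. Then $L/\mu=\kappa(Dh)^2$, so $O(\kappa(Dh)^2)$ steps per digit suffice locally. The bound for balanced factors in Proposition 2.7 of Castin et al. (2026) has an additional factor $\sigma_1(X^\star)/\sigma_r(X^\star)$.

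## 4 Conclusion

Balanced factors are the best fixed choice for gradient descent on the one-layer model, but factors that keep moving are faster by a factor of order $\sigma_1/(\sigma_r\sqrt\varepsilon)$. Refactoring alone supplies both preconditioning and momentum, and it reaches the optimal worst-case rate without ever increasing the loss.

The square-root speed-up is proved only for the one-layer loss with exact gradients. We report no experiments and make no claim about Adam or mini-batch training. Whether refactoring gives a square-root speed-up for every smooth loss remains open.

## A The two speed limits

### A.1 Proof of Proposition 2.1

Let $\varphi(A,B)=AB$, and let $\psi$ map a product to its chosen factors, so that $\varphi\circ\psi=\mathrm{id}$. Let $H\succeq0$ be the Hessian of $f$ at $(A,B)=\psi(Z_r)$. The induced map has differential $D\varphi\,(I-\gamma H)\,D\psi$.

The kernel of $D\varphi$ is $\{(AR,-RB):R\in\mathbb R^{r\times r}\}$ and is contained in $\ker H$. Let $w\perp\ker D\varphi$ be an eigenvector of $H$ with eigenvalue $\lambda$. Since $D\psi\,D\varphi\,w-w\in\ker D\varphi$, the vector $D\varphi\,w$ is an eigenvector of the differential, with eigenvalue $1-\gamma\lambda$.

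The quadratic form of $H$ is
$$\|\dot AB+A\dot B\|_F^2-2\langle Z-Z_r,\dot A\dot B\rangle .$$

- **A large eigenvalue.** Take $\dot A=u_1(Bv_1)^\top$ and $\dot B=(A^\top u_1)v_1^\top$. The squared norm of this direction is $n=\|Bv_1\|^2+\|A^\top u_1\|^2\ge2\sigma_1$. The second term of the form vanishes, and the first is at least $\big(u_1^\top(\dot AB+A\dot B)v_1\big)^2=n^2$. Hence $H$ has an eigenvalue $\lambda_+\ge2\sigma_1$.
- **A small eigenvalue.** Choose $x$ with $B^\top x=v_r$ and let $y=Bv_r/\sigma_r$, so that $Ay=u_r$ and $x^\top y=1/\sigma_r$. The direction $(u_{r+1}x^\top,\,yv_{r+1}^\top)$ is orthogonal to $\ker D\varphi$ and has squared norm at least $2/\sigma_r$. The form equals $2-2\sigma_{r+1}/\sigma_r$ on it. Hence $H$ has an eigenvalue $\lambda_-\in[0,\sigma_r-\sigma_{r+1}]$ on $(\ker D\varphi)^\perp$.

Finally, $\max_\pm|1-\gamma\lambda_\pm|\ge\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\ge\frac{\kappa-1}{\kappa+1}$. ∎

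### A.2 Proof of Proposition 2.2

Let $\omega=\sqrt{2\log(100(t+2))}$, $d=\lceil16\Gamma(\sqrt r+\omega)^2\rceil$, and $s_i=\cos(i\pi/t)$ for $0\le i\le t$. Let $Z$ be diagonal, with $r$ entries equal to $e^\varepsilon$, then $d$ entries equal to $|s_i|$ for each $i$, then zeros. This fits in the given dimensions if $C$ is large enough.

Up to a common scale, the corresponding row blocks $G_\star,G_0,\dots,G_t$ of $B_0^\top$ are standard Gaussian. By Davidson & Szarek (2001, Theorem II.13), each of the bounds
$$\|G_\star\|\le2\sqrt r+\omega,\qquad \sigma_{\min}(G_i)\ge\sqrt d-\sqrt r-\omega$$
fails with probability at most $e^{-\omega^2/2}$. With probability at least $0.99$ they all hold, and then $\sigma_{\min}(G_i)\ge\sqrt\Gamma\,\|G_\star\|$ for every $i$.

Refactoring preserves the column spaces of $A$ and $B^\top$. A gradient step maps these matrices to $A(I-\gamma BB^\top)+\gamma ZB^\top$ and $B^\top(I-\gamma A^\top A)+\gamma Z^\top A$. Since $A_0=0$, every $y$ in the row space of $B_t$ has the form $\sum_{2j\le t}(Z^\top Z)^jB_0^\top c_j$ with $c_j\in\mathbb R^r$. Its blocks are $G_\star p(e^\varepsilon)$ and $G_ip(s_i)$, where $p(s)=\sum_js^{2j}c_j$.

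The Lagrange basis $L_i$ at the nodes $s_i$ satisfies $\sum_i|L_i(x)|=T_t(x)$ for $x\ge1$, because $L_i(x)$ has the sign of $T_t(s_i)=(-1)^i$. Therefore
$$\|p(e^\varepsilon)\|\le T_t(e^\varepsilon)\max_i\|p(s_i)\|\le q^{-t}\max_i\|p(s_i)\| .$$
So the first block carries at most a fraction $1/(1+\Gamma q^{2t})$ of $\|y\|^2$. Each of $v_1,\dots,v_r$ is thus at squared distance at least $\frac12\min(1,\Gamma q^{2t})$ from the row space of $B_t$. For $X=A_tB_t$, this gives
$$\|X-Z_r\|_F^2\ge\tfrac12\min(1,\Gamma q^{2t})\,N^2 .$$

The matrix $Z_r$ is also a best rank-$r$ approximation of $Z_r+e^\varepsilon(Z-Z_r)$. Expanding this fact gives $\|X-Z_r\|_F^2\ge2e^\varepsilon\langle Z-Z_r,X-Z_r\rangle$. Hence
$$N^2\mathcal E(X)=\|X-Z_r\|_F^2-2\langle Z-Z_r,X-Z_r\rangle\ge(1-e^{-\varepsilon})\|X-Z_r\|_F^2 .$$
We conclude with $1-e^{-\varepsilon}\ge\varepsilon/2$. ∎

## B Global convergence of Seesaw-GD

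Set $\Delta_t=\sqrt{\mathcal E_t}$, $\eta=2\gamma^2N^2$, $s=\varepsilon^2/8$ and $\nu=m^{-4}K^{-2}$. The hypotheses of Theorem 3.1 give
$$\varepsilon\ge4/m^2,\qquad K=\tfrac12(q^m+q^{-m})\ge\cosh(2\sqrt2)>3e,\qquad \eta\le\frac1{50m^6K^2\Theta^2}.$$
In particular, $3/K\le\min(e^{-1},6q^m)$, and
$$49\gamma^2N^2\le s,\qquad4m^2\eta\le\varepsilon,\qquad4m\eta\le s,\qquad36m^2\Theta^2\eta\le\nu.\tag{4}$$

Let $U_n$ be the Chebyshev polynomial of the second kind. For $x\ge1$ and $|y|\le x$, the trigonometric and hyperbolic formulas for $T_n$ and $U_n$ give
$$|T_n(y)|\le T_n(x),\qquad|U_n(y)|\le(n+1)T_n(x),\qquad T_{n+n'}(x)\ge T_n(x)T_{n'}(x).$$
With $e^\alpha=\cosh\theta$, they also give
$$\frac d{d\alpha}\log T_n(e^\alpha)=\frac{n\tanh(n\theta)}{\tanh\theta}\in[n,n^2].\tag{5}$$
This derivative increases with $n$, so $T_n/T_m$ is non-increasing on $[1,\infty)$ for $n\le m$.

Let $\ell(\alpha)=\log T_m(e^\alpha)$ for $\alpha\ge0$. Its derivative is $\sum_\zeta2/(1-\zeta^2e^{-2\alpha})$, summed over the positive roots $\zeta$ of $T_m$, so it is non-increasing. For $\alpha\ge\varepsilon$, we have $\tanh(m\theta)\ge\sqrt{1-K^{-2}}\ge1/\sqrt2$ and $\tanh\theta\le\sqrt{2\alpha}$. Thus
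$$\ell'\ge\frac m{2\sqrt\alpha}\quad\text{on }[0,\alpha],\quad\text{for every }\alpha\ge\varepsilon.\tag{6}$$

### B.1 One gradient step

**Lemma B.1.** *Assume $\Delta_t\le1$ and*
$$I\preceq Y_t^\top Y_t\preceq(2-s)I.\tag{7}$$
*Then $\gamma^2\|E_t^\top W_t\|_F\le\eta\Delta_t$ and $\Delta_{t+1}\le\Delta_t$. If moreover $Y_t^\top Y_t=I$, then*
$$\Delta_{t+1}\le\sqrt{1-\|\tilde Z_tY_t\|_F^2/N^2}+\eta\Delta_t.\tag{8}$$

*Proof.* We drop the index $t$ and, transposing if necessary, assume $\tilde Z_t=Z$. Let $X=WY^\top$. The condition $\Delta\le1$ gives $\|X\|_F^2\le2\langle Z,X\rangle\le2N\|X\|_F$. With (7), we get $\|W\|\le\|X\|\le2N$ and $\|E\|\le3N$.

For any $X'$ of rank at most $r$, let $\Pi$ be the orthogonal projector onto its column space. Then
$$\|\Pi(Z-X')\|_F^2=\|Z-X'\|_F^2-\|Z-\Pi Z\|_F^2\le N^2\mathcal E(X').\tag{9}$$
Taking $X'=X$ gives $\|W^\top E\|_F\le2N^2\Delta$, which is the first claim.

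Let $E'=E(I-YY^\top)$, $p=\|EY\|_F$ and $p'=\gamma\|W^\top E\|_F$. By (2), the new residual is $E'-\gamma^2W^+W^\top E$. By (7),
$$\|E'\|_F^2\le\|E\|_F^2-sp^2,\qquad\|E'\|\le3N,\qquad\|W^+\|\le7N .$$
The matrix $(W^+)^\top E'-W^\top E=(EY)^\top E'-W^\top(EY)Y^\top$ has Frobenius norm at most $(3+2\sqrt2)Np\le6Np$. So the squared norm of the residual increases by at most
$$-sp^2-2p'^2+12\gamma Npp'+49\gamma^2N^2p'^2\le-(6\gamma Np-p')^2\le0,$$
where we used (4).

If $Y^\top Y=I$, then $W^+=ZY$. The new product is $X'+V$, with $X'=ZYY^\top$ and $V=\gamma^2ZYW^\top E$. We have $\mathcal E(X')=1-\|ZY\|_F^2/N^2$ and $\|V\|_F\le N\eta\Delta$. The columns of $V$ lie in the column space of $X'$, so (9) gives $|\langle Z-X',V\rangle|\le N\sqrt{\mathcal E(X')}\,\|V\|_F$. Expanding $\|Z-X'-V\|_F^2$ proves (8). ∎

### B.2 The refactorings exist

A *cycle* consists of $m$ steps starting at a multiple of $m$. In Lemmas B.2 and B.3, time is counted from the start of the cycle. We view $\mathbb R^a$ and $\mathbb R^b$ as the two summands of $\mathbb R^{a+b}$, on which acts the symmetric matrix
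$$\mathcal Z=\frac1\rho\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.$$

**Lemma B.2.** *Assume that, at the start of a cycle, $\Delta_0\le1$ and $ZB_0^\top$ has rank $r$. Then the $m$ refactorings of the cycle are well defined and satisfy (7), and $ZB_m^\top$ has rank $r$.*

*Moreover, there is a linear bijection $y_0\mapsto y_m$ from the row space of $B_0$ to that of $B_m$, given by a recurrence*
$$y_1=\mathcal Zy_0,\qquad y_{j+1}=2\mathcal Zy_j-y_{j-1}-\xi_{j-1},\qquad\|\xi_j\|\le\eta\Delta_0\|y_j\|.\tag{10}$$

*Proof.* Since $\beta_0=0$, we have $Y_0^\top Y_0=I$, $W_0^+=ZY_0$ and $\rho=e^{-\varepsilon}\sigma_{\min}(ZY_0)>0$. We proceed by induction. Let $1\le n\le m$, and assume that the refactorings $0,\dots,n-1$ are defined and satisfy (7). Lemma B.1 then applies to each of these steps.

**Step 1: the recurrence.** For $z_0\in\mathbb R^r\setminus\{0\}$, define
$$w_1=z_0/\rho,\qquad z_j=S_jw_j,\qquad w_{j+1}=2z_j/\rho\qquad(1\le j<n).$$
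Set $y_0=Y_0z_0$ and $y_j=W_{j-1}^+w_j$ for $1\le j\le n$. For $j<n$, we have $y_j=Y_jz_j$, so $\|z_j\|\le\|y_j\|$, and we set $\xi_j=\gamma^2E_j^\top W_jz_j$.

The shifts in Algorithm 1 satisfy $\frac2\rho\beta_jw_j=z_{j-1}$. Multiplying (3) by $w_{j+1}$ therefore gives the recurrence (10) up to $y_n$. The bound on $\xi_j$ follows from Lemma B.1.

**Step 2: the norms grow.** Let $J_j=\langle y_{j+1},y_{j-1}\rangle-\|y_j\|^2$. This is a vector analogue of the Turán expression $T_{j+1}T_{j-1}-T_j^2$, and it is almost conserved. Indeed, (10) and the symmetry of $\mathcal Z$ give
$$J_1=\|y_1\|^2-\|y_0\|^2-\langle\xi_0,y_0\rangle,\qquad J_j=J_{j-1}+\langle y_j,\xi_{j-2}\rangle-\langle\xi_{j-1},y_{j-1}\rangle .$$
By the choice of $\rho$, we have $\|y_1\|\ge e^\varepsilon\|y_0\|$. As long as $\|y_0\|\le\dots\le\|y_j\|$, it follows that $J_j\ge-2\eta j\|y_j\|^2$. The Cauchy–Schwarz inequality then gives
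$$\frac{\|y_{j+1}\|}{\|y_j\|}\ge(1-2\eta j)\frac{\|y_j\|}{\|y_{j-1}\|}.$$
By induction on $j$ and by (4), all these ratios are at least $(1+\varepsilon)(1-\eta m^2)\ge1+\varepsilon/2$. In particular, $\|y_{j+1}\|\ge(1+\varepsilon)\|y_{j-1}\|$, so $\|y_{j+1}-y_{j-1}\|\ge\frac\varepsilon2\|y_{j+1}\|$. Hence, for $1\le j<n$,
$$\begin{aligned}\|y_{j+1}\|^2-2\|y_j\|^2+\|y_{j-1}\|^2&=\|y_{j+1}-y_{j-1}\|^2+2J_j\\&\ge\left(\tfrac{\varepsilon^2}4-4m\eta\right)\|y_{j+1}\|^2\ge s\|y_{j+1}\|^2.\end{aligned}\tag{11}$$

**Step 3: convexity implies positivity.** Suppose $n<m$. Let $g_0=\|y_0\|^2/2$ and $g_j=w_j^\top(M_j-\beta_jI)w_j$ for $1\le j\le n$. We have $w_j^\top M_jw_j=\|y_j\|^2$ and $\beta_j\|w_j\|^2=g_{j-1}$, so $g_j=\|y_j\|^2-g_{j-1}$.

The numbers $d_j=2g_j-\|y_j\|^2$ therefore satisfy $d_0=0$ and $d_1=\|y_1\|^2-\|y_0\|^2\ge s\|y_1\|^2$. Moreover, $d_{j+1}-d_{j-1}$ equals the left-hand side of (11). It follows that $d_j\ge s\|y_j\|^2$ for $1\le j\le n$. For $j=n$, this reads
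$$2\,w_n^\top(M_n-\beta_nI)w_n\ge(1+s)\,w_n^\top M_nw_n>0 .$$
As $z_0$ varies, $w_n$ ranges over all non-zero vectors. So $S_n$ exists and is invertible, and
$$I\preceq Y_n^\top Y_n=S_n^{-1}M_nS_n^{-1}\preceq\tfrac2{1+s}I\preceq(2-s)I .$$
This completes the induction.

**Step 4: the end of the cycle.** For $n=m$, Steps 1 and 2 still apply. Since $m$ is even, $B_m^\top=\sqrt\gamma\,W_{m-1}^+$, so $y_0\mapsto y_m$ is a bijection between the row spaces. Finally,
$$2\langle\mathcal Zy_m,y_{m-1}\rangle=\langle y_m,\,y_m+y_{m-2}+\xi_{m-2}\rangle>0,$$
because $\|y_m\|\ge(1+\varepsilon)\|y_{m-2}\|$ and $\eta<\varepsilon$. Hence $Zy_m\ne0$ for every $z_0\neq0$. ∎

### B.3 A cycle is a Chebyshev filter

In the basis $v_1,\dots,v_b$, we describe a row space as a graph $\{(z,\Phi z):z\in\mathbb R^r\}$, with $\Phi\in\mathbb R^{(b-r)\times r}$. Then $\|\Phi\|$ is the tangent of its largest principal angle with $\operatorname{span}(v_1,\dots,v_r)$. We set $\sigma_j=0$ for $j>\min(a,b)$.

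**Lemma B.3.** *Assume that a cycle starts with $\Delta_0\le1$ and with a graph $\Phi$ such that $\|\Phi\|\le2\Theta$. Then it ends with a graph $\Phi'$ such that*
$$\|\Phi'-D_2\Phi D_1^{-1}\|\le\nu\Delta_0,$$
*where $D_1=\operatorname{diag}(T_m(\sigma_i/\rho))_{i\le r}$ and $D_2=\operatorname{diag}(T_m(\sigma_j/\rho))_{j>r}$.*

*Proof.* Let $\Pi_1$ project onto the span of $u_1,\dots,u_r,v_1,\dots,v_r$, and let $\Pi_2=I-\Pi_1$. Both commute with $\mathcal Z$. Put $x=\sigma_r/\rho$. Since $\sigma_{\min}(ZY_0)\le\sigma_r$, we have $x\ge e^\varepsilon$. The eigenvalues of $\mathcal Z$ have modulus at least $x$ on the range of $\Pi_1$, and at most $x$ on the range of $\Pi_2$. Solving (10) gives
$$y_j=T_j(\mathcal Z)y_0-\sum_{i=0}^{j-2}U_{j-2-i}(\mathcal Z)\,\xi_i.\tag{12}$$

Take $y_0\ne0$. Let $n_j=\|\Pi_1y_j\|$, $\eta'=6\Theta\eta\Delta_0$ and $x'=(1-\eta')x$. By (4), $m^2\eta'\le1/2$ and $\eta'\le\varepsilon/2$, so $x'\ge1$.

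**Step 1: we show that $\|y_j\|\le6\Theta n_j$ for all $j\le m$.** This holds for $j=0$. Assume it for all $i<j$, so that $\|\xi_i\|\le\eta'n_i$. We have $n_1\ge x'n_0$. For $1\le i<j$, whenever $n_i\ge n_{i-1}$, (10) gives
$$n_{i+1}\ge2xn_i-(1+\eta')n_{i-1}\ge2x'n_i-n_{i-1}.$$
By induction on $i$, we get $n_{i+1}/n_i\ge T_{i+1}(x')/T_i(x')\ge1$ for $i<j$. With (5), this gives, for $i\le j$,
$$n_j\ge T_{j-i}(x')\,n_i\ge(1-\eta')^{m^2}T_{j-i}(x)\,n_i\ge\tfrac12T_{j-i}(x)\,n_i .$$
Consequently,
$$\Sigma_j:=m\sum_{i=0}^{j-2}T_{j-2-i}(x)\|\xi_i\|\le2m^2\eta'\,n_j\le n_j .$$
Applying $\Pi_2$ to (12) yields $\|\Pi_2y_j\|\le2\Theta\,T_j(x)\,n_0+\Sigma_j\le(4\Theta+1)n_j$. This closes the induction. In particular, the final row space is a graph $\Phi'$.

**Step 2: comparison with the filter.** Since $m$ is even, $T_m(\mathcal Z)$ acts on $\mathbb R^b$ as $\operatorname{diag}(D_1,D_2)$. For $|y|\ge x$ and $n<m$, we have $|U_n(y)/T_m(y)|\le mT_n(x)/T_m(x)$. The two projections of (12) at $j=m$ therefore give
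$$\|\Pi_2y_m-D_2\Phi\,\Pi_1y_0\|\le\Sigma_m,\qquad\|\Pi_1y_0-D_1^{-1}\Pi_1y_m\|\le\Sigma_m/T_m(x).$$
Since $\|D_2\Phi\|\le2\Theta T_m(x)$, we obtain
$$\|(\Phi'-D_2\Phi D_1^{-1})\,\Pi_1y_m\|\le3\Theta\Sigma_m\le36m^2\Theta^2\eta\Delta_0\,n_m\le\nu\Delta_0\|\Pi_1y_m\| .\qquad∎$$

### B.4 Proof of Theorem 3.1

Item 1 follows from Lemmas B.1 and B.2, by induction over the cycles.

For the other items, we return to global time. Let $\Phi_k$ be the graph at time $km$, let $\rho_k$ be the cutoff of cycle $k$, and let $\alpha_k=\log(\sigma_r/\rho_k)\ge\varepsilon$. Put $\Lambda=\log(2m\Theta)$ and $k_0=\lceil11\Lambda\rceil$. Since $k_0\nu\le24m\Theta\nu\le\Theta$ and $\|D_2\|\|D_1^{-1}\|\le1$, Lemma B.3 shows that $\|\Phi_k\|\le2\Theta$ for all $k\le k_0$.

For $\delta\ge\varepsilon$, let $\tau_k(\delta)$ be the norm of the submatrix of $\Phi_k$ formed by the rows with $\sigma_j\le e^{-\delta}\sigma_r$. Let $\tau_k'$ be the norm of the submatrix formed by the columns with $\sigma_i\ge e^\varepsilon\sigma_r$. Empty submatrices have norm zero.

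**Step 1: the cutoff and the contraction control each other.** A vector $y$ in the graph of $\Phi_k$ satisfies
$$\|Zy\|\ge\frac{\sigma_r\|y\|}{\sqrt{1+\|\Phi_k\|^2}}\qquad\text{and}\qquad\|Zy\|\ge\frac{e^{-\delta}\sigma_r\|y\|}{\sqrt{1+\tau_k(\delta)^2}}.$$
Hence
$$\alpha_k\le\varepsilon+\tfrac12\log(1+\|\Phi_k\|^2),\qquad\alpha_k\le\varepsilon+\delta+\tfrac12\tau_k(\delta)^2.\tag{13}$$

In the other direction, whenever $\|\Phi_k\|\le2\Theta$, Lemma B.3 gives
$$\tau_{k+1}(\delta)\le\chi_k(\delta)\,\tau_k(\delta)+\nu\Delta_{km},\qquad\tau'_{k+1}\le\chi'_k\,\tau'_k+\nu\Delta_{km},\tag{14}$$
where
$$\log\chi_k(\delta)=\ell\big((\alpha_k-\delta)_+\big)-\ell(\alpha_k),\qquad\log\chi_k'=\ell(\alpha_k)-\ell(\alpha_k+\varepsilon).$$
By (5), both factors are at most $e^{-m\varepsilon}\le e^{-4/m}\le1-1/m$.

Call $(\tau-\frac1{2m})_+$ the *excess* of $\tau$. Since $\nu\le1/(2m^2)$, cycle $k$ multiplies the excess of $\tau(\delta)$ by at most $\chi_k(\delta)$, and that of $\tau'$ by at most $\chi_k'$. All excesses are initially at most $\Theta$.

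**Step 2: few cycles have a poor cutoff.** Let $\delta=2^i\varepsilon$ with $i\ge1$, and consider the cycles $k<k_0$ with $2\delta\le\alpha_k<4\delta$. By (13), each of them starts with $\tau_k(\delta)^2\ge2\varepsilon$, so the excess of $\tau_k(\delta)$ is larger than $1/(2m)$. By (6), each has $\chi_k(\delta)\le e^{-m\sqrt\delta/4}$. Their number is therefore at most
$$1+\frac{4\Lambda}{m\sqrt\delta}\le1+2\Lambda\,2^{-i/2}.$$
By (13), $\alpha_k\le2\Theta$, so only the values $i\le\log_2(m^2\Theta)\le3\Lambda$ occur. Summing over $i$, at most $8\Lambda$ cycles $k<k_0$ have $\alpha_k\ge4\varepsilon$.

At least $3\Lambda$ cycles remain. In each of them, (6) with $\alpha=5\varepsilon$ gives $\chi_k(\varepsilon),\chi_k'\le e^{-1/\sqrt5}\le e^{-1/3}$. The two excesses at $k_0$ are thus at most $\Theta e^{-\Lambda}=1/(2m)$, that is,
$$\tau_{k_0}(\varepsilon)\le1/m,\qquad\tau'_{k_0}\le1/m.\tag{15}$$

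**Step 3: proof of item 2.** Let $Y=Y_{t_0}$, which has orthonormal columns, and let $p_i=\|Y^\top v_i\|^2$. Since $\sum_ip_i=r$,
$$N^2-\|ZY\|_F^2=\sum_{i\le r}(\sigma_i^2-\sigma_r^2)(1-p_i)+\sum_{j>r}(\sigma_r^2-\sigma_j^2)\,p_j .$$

For $i\le r$, the number $1-p_i$ is the squared distance from $v_i$ to the graph, so it is at most the squared norm of column $i$ of $\Phi_{k_0}$. If $\sigma_i\ge e^\varepsilon\sigma_r$, this is at most $1/m^2\le\varepsilon/4$ by (15). Otherwise, $\sigma_i^2-\sigma_r^2\le2\varepsilon\sigma_i^2$. The first sum is therefore at most $2\varepsilon N^2$.

In the second sum, the indices with $\sigma_j>e^{-\varepsilon}\sigma_r$ contribute at most $2\varepsilon r\sigma_r^2$. The others contribute at most $r\sigma_r^2\,\tau_{k_0}(\varepsilon)^2\le\varepsilon r\sigma_r^2/4$. Since $r\sigma_r^2\le N^2$, (8) gives
$$\Delta_{t_0+1}\le\sqrt{17\varepsilon/4}+\eta\le\sqrt{5\varepsilon}.$$
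Item 2 follows by monotonicity.

**Step 4: proof of item 3.** If $Z$ has gap $\varepsilon$, then $\|\Phi_k\|=\tau_k(\varepsilon)$. By (15) and Step 1, $\|\Phi_k\|\le1/m$ for all $k\ge k_0$. For such $k$, (13) gives $\alpha_k-\varepsilon\le1/(2m^2)$, and (5) gives $\chi_k(\varepsilon)\le e^{1/2}/K\le2/K$.

With $p_i$ now taken at time $km$, we also have $N^2-\|ZY_{km}\|_F^2\le\sum_{i\le r}\sigma_i^2(1-p_i)\le N^2\|\Phi_k\|^2$. So (14) and (8) yield
$$\|\Phi_{k+1}\|\le\tfrac2K\|\Phi_k\|+\nu\Delta_{km},\qquad\Delta_{(k+1)m}\le\Delta_{km+1}\le\|\Phi_k\|+\eta\Delta_{km}.$$

Let $\Psi_k=\|\Phi_k\|+\Delta_{km}/K$. Since $\nu+\eta/K\le3/K^2$, these inequalities give $\Psi_{k+1}\le(3/K)\Psi_k$. Moreover, $\Psi_{k_0}\le1/m+1/K\le1$. For $k\ge k_0$ and $t>km$, we conclude that
$$\Delta_t\le\Delta_{km+1}\le\Psi_k\le(3/K)^{k-k_0}.\qquad∎$$

## C Proof of Proposition 3.2

Let $G=\nabla g(X)$, and let $\Pi_X$ be the projector onto the row space of $X$. At an even step, $\gamma B^\top B=\Pi_X/L$ and $AA^\top=\gamma L\,XX^\top$. The product is therefore mapped to
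$$X-\tfrac1LG\,\Pi_X-\gamma^2L\,XX^\top G+\gamma^2GX^\top G .$$
Odd steps are symmetric.

Let $\mathcal T$ be the tangent space to the rank-$r$ matrices at $X^\star$, and let $\mathcal K$ be the compression of $\nabla^2g(X^\star)$ to $\mathcal T$. Let $P_1$ be right multiplication by the projector onto the row space of $X^\star$, and $P_2$ left multiplication by the projector onto its column space. These are orthogonal projectors on $\mathcal T$, with $P_1+P_2\succeq I$. Since $G$ vanishes at $X^\star$, the two-step differential is
$$(I-P_2\mathcal K/L)(I-P_1\mathcal K/L)+O(\gamma^2).$$

For $\xi\in\mathcal T$, let $\xi'=(I-P_1\mathcal K/L)\xi$ and $\xi''=(I-P_2\mathcal K/L)\xi'$, and write $\|\xi\|_{\mathcal K}^2=\langle\xi,\mathcal K\xi\rangle$. The identity $P_1\mathcal K\xi'=(I-P_1\mathcal KP_1/L)P_1\mathcal K\xi$ shows that $\|P_1\mathcal K\xi'\|_F\le\|P_1\mathcal K\xi\|_F$. Using $\mu I\preceq\mathcal K\preceq LI$, we obtain
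$$\|\xi\|_{\mathcal K}^2-\|\xi''\|_{\mathcal K}^2\ge\frac{\|P_1\mathcal K\xi\|_F^2+\|P_2\mathcal K\xi'\|_F^2}L\ge\frac{\|\mathcal K\xi'\|_F^2}L\ge\frac\mu L\|\xi'\|_{\mathcal K}^2\ge\frac\mu L\|\xi''\|_{\mathcal K}^2 .$$
The leading term thus has $\mathcal K$-operator norm at most $(1+\mu/L)^{-1/2}$. For small enough $\gamma$, the full differential has $\mathcal K$-operator norm, and hence spectral radius, at most $(1+\mu/(2L))^{-1/2}$. ∎
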